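\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Pb}{P}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}
\title[The exact range of the variance reduction]{The exact range of the variance reduction for an asymmetric linear loss with symmetric unimodal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a prediction error has a symmetric unimodal density with finite variance, and that the loss is piecewise linear with unit costs $k_1<k_2$. The correction that minimizes the expected loss is known to lower the variance of the loss. We determine by how much. We find all possible pairs of factors by which the expected value and the variance are multiplied. In particular, the variance factor exceeds $2k_1^2/(k_1^2+k_2^2)$, and the constant $2$ is best possible. We also find the exact range of the variance factor for generalized Gaussian errors, its maximum for symmetric log-concave errors, and its infimum when any constant correction is allowed.
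\end{abstract}

\maketitle

\section{Introduction}\label{S1}
Let $\hat y$ be a prediction of an observed value $y$. When overestimates and underestimates have different costs, it pays to replace $\hat y$ by $\hat y+c$ for a constant $c$. We study this correction under two assumptions:
\begin{enumerate}
\item[(I)] The error $\hat y-y$ is a random variable $Z$ with $\Ex[Z^2]<\infty$. Its density $f$ is even, and is non-increasing on $(0,\infty)$.
\item[(II)] The loss is $L(z)=k_1z$ for $z\ge0$ and $L(z)=-k_2z$ for $z<0$, where $0<k_1<k_2$.
\end{enumerate}
The case $k_1>k_2$ follows by reflection. Let $C$ be the minimizer of $\Ex[L(Z+c)]$; it is a quantile of $Z$, as in quantile regression \cite{KB}. Put
\[
R_{\Ex}:=\frac{\Ex[L(Z+C)]}{\Ex[L(Z)]},\qquad
R_{\Va}:=\frac{\Va[L(Z+C)]}{\Va[L(Z)]},\qquad
\de:=\frac{k_2-k_1}{k_1+k_2},\qquad \ep:=1-\de .
\]

Yamaguchi, Yamaguchi and Nishii \cite{YYN} proved that $R_{\Va}<1$ for the generalized Gaussian densities
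\begin{equation}\label{GG}
f(z)=\frac{1}{2ab\,\Gamma(a)}\exp\bigl(-|z/b|^{1/a}\bigr),\qquad a,b>0 .
\end{equation}
Yamaguchi, Yamaguchi and Hori \cite{YYH} extended this to all errors satisfying (I). Theirs is the strongest earlier result that we know of. Both papers give formulas for the variance, but neither bounds $R_{\Va}$ from below or identifies a class of errors on which the bound $1$ can be lowered. Such bounds tell a user who knows only the shape of the error distribution what the correction can achieve, and what it is sure to achieve.

Our first result describes every possible outcome. For $0\le r\le\de$, let
\[
\Psi(r):=\frac{(1-r)\bigl\{4\ep^2-12\ep(1-r)^2+(9-\de)(1-r)^3\bigr\}}{4(1+\de^2)(1-r)-3\ep}.
\]
The values of $R_{\Va}$ for the uniform and the Laplace distributions are
\[
\rho_U:=\Psi(\de)=\frac{(1-\de^2)^2}{1+4\de^2},\qquad
\rho_L:=\frac{\ep\,(1+3\de+2\ep\log\ep)}{1+2\de^2}.
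\]

\begin{thm}\label{T1}
As $Z$ ranges over the errors satisfying {\rm(I)}, the pair $(R_{\Ex},R_{\Va})$ ranges exactly over
\[
\bigl\{(1-r^2,\,v)\ \big|\ 0<r<\de,\ \Psi(r)<v<1\bigr\}\ \cup\ \bigl\{(1-\de^2,\,\rho_U)\bigr\}.
\]
The last point is attained only by uniform errors.
\end{thm}

Since $\Psi(0)=1$, a small reduction of the expected value allows only a small reduction of the variance. Conversely, no reduction of the expected value short of the largest possible one keeps $R_{\Va}$ away from $1$.

\begin{cor}\label{C2}
Under {\rm(I)}, the range of $R_{\Va}$ is the interval $(\rho_*,1)$, where $\rho_*:=\min_{0\le r\le\de}\Psi(r)$. We have
\[
\frac{2k_1^2}{k_1^2+k_2^2}<\rho_*<\rho_U,
\]
and the ratio of the first two quantities tends to $1$ as $k_2/k_1\to\infty$.
\end{cor}

So the uniform distribution minimizes $R_{\Ex}$ but not $R_{\Va}$. For log-concave errors, the upper bound of \cite{YYN,YYH} has the following sharp improvement.

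\begin{thm}\label{T3}
Assume {\rm(I)}. If $f$ is log-concave, then $R_{\Va}\le\rho_L$. If $f$ is log-convex on $(0,\infty)$, then $R_{\Va}\ge\rho_L$. In both cases, equality holds exactly for Laplace errors.
\end{thm}

We also obtain the exact range within the family studied in \cite{YYN}.

\begin{thm}\label{T4}
Let $f$ be given by \eqref{GG}. The range of $R_{\Va}$ over $0<a<1$ is $(\rho_U,\rho_L)$, and its range over $a\ge1$ is $[\rho_L,1)$. In particular,
\[
\frac{(1-\de^2)^2}{1+4\de^2}\,\Va[L(Z)]<\Va[L(Z+C)]<\Va[L(Z)],
\]
and for each $\de$ both constants are best possible in this family.
\end{thm}

By Corollary~\ref{C2}, this lower bound does not follow from (I). It rests on the next lemma.

\begin{lem}\label{L5}
Let $f$ be given by \eqref{GG} with $0<a<1$, and let $Y=|Z|$. Then
\[
\frac{3\Va[Y\mid Y>y]-\Ex[Y-y\mid Y>y]^2}{\Pb(Y>y)}
\]
is non-decreasing in $y\ge0$.
\end{lem}

Finally, one may give up the expected value and choose $c$ to minimize the variance. We find the limit of that approach too.

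\begin{thm}\label{T6}
Let
\[
\kappa:=\frac{k_1^2}{k_1^2+k_2^2}\left\{1+\frac{k_2^2}{(2k_1+k_2)^2}\right\}.
\]
Under {\rm(I)}, for every $c\in\mathbb R$ we have $\Va[L(Z+c)]>\kappa\Va[L(Z)]$, and hence $\Va[L(Z+c)]>\kappa\Va[L(Z+C)]$. For each pair $k_1<k_2$, the constant $\kappa$ is best possible in both inequalities.
\end{thm}

Several of our tools are known. Convexity of quantile functions is a standard source of sharp moment bounds (see, e.g., \cite{Ry}). Our limiting extremal laws, an atom plus a uniform distribution, are those of the Gauss inequality (see \cite{Pu}). The comparison of a tail with a flat one in Lemma~\ref{Lmom}(3) is taken from \cite{YYH}. We also use Khinchine's representation \cite{DJ} and the classical expression of a variance through the mean residual life (see \cite{Wr}).

Section~\ref{S2} restates the problem in terms of quantile functions, and Section~\ref{S3} gives formulas and examples. Section~\ref{S4} proves the theorems. The auxiliary inequalities, including Lemma~\ref{L5}, are proved in Section~\ref{S5}, and the formulas are derived in Section~\ref{S6}.

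\section{Problem statement}\label{S2}
The ratios under study do not change when $L$ or $Z$ is multiplied by a positive constant. We therefore take
\[
k_1=1-\de,\qquad k_2=1+\de,\qquad L(z)=|z|-\de z .
\]
Let $Y:=|Z|$. Its density $g=2f$ is non-increasing on $(0,\infty)$, so its quantile function $Q$ is convex and strictly increasing on $[0,1)$, with $Q(0)=0$. The derivative of $\Ex[L(Z+c)]$ is $\operatorname{sgn}(c)\Pb(Y\le|c|)-\de$. Hence $C=Q(\de)$.

Let $\K$ be the cone of convex, square-integrable functions $Q\colon[0,1)\to[0,\infty)$ with $Q(0)=0<Q(\de)$. The inverse of a strictly increasing convex function is concave. So the errors satisfying (I) correspond exactly to the strictly increasing members of $\K$. The other members correspond to errors with an atom at $0$. For $Q\in\K$, put
\[
C:=Q(\de),\quad A:=\int_0^\de Q,\quad M:=\int_\de^1Q,\quad S:=\int_0^\de Q^2,\quad T:=\int_\de^1Q^2 .
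\]
Our problem is to find the range of $R_{\Ex}$ and $R_{\Va}$, which are functions of these five numbers.

\section{Expected value and variance of the loss}\label{S3}
\subsection{Formulas in terms of the quantile function}
For $Q\in\K$, define
\begin{align}
V_0&:=(1+\de^2)(S+T)-(A+M)^2,\label{V0}\\
V_1&:=\ep^2S+(1+\de^2)T+(1-\de^2)C^2-4\de CM-M^2,\label{V1}\\
D&:=V_0-V_1=2\de S+4\de CM-(1-\de^2)C^2-2AM-A^2.\label{D}
\end{align}
The Cauchy--Schwarz inequality gives $V_0\ge\de^2(S+T)>0$. The next lemma restates formulas of \cite{YYH}; see Section~\ref{S6} for a derivation.

\begin{lem}\label{Lform}
Under {\rm(I)},
\[
\Ex[L(Z)]=A+M,\quad \Ex[L(Z+C)]=M,\quad \Va[L(Z)]=V_0,\quad \Va[L(Z+C)]=V_1.
\]
\end{lem}

Put $\nu:=M/\ep-C$. Substituting $M=\ep(C+\nu)$ in \eqref{V1} gives
\begin{equation}\label{V1b}
V_1=\ep^2(S+T)+2\de\,(T-M^2/\ep)-2\ep^2C\nu+(2\de\ep-\ep^2)\nu^2 .
\end{equation}

\begin{ex}\label{Ehinge}
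For $\ep<w\le1$, let $Q_w(u):=(u-1+w)_+$. The corresponding error is uniform on $[-w,w]$ with probability $w$, and is $0$ otherwise. Here
\begin{gather*}
C=w-\ep,\quad A=C^2/2,\quad S=C^3/3,\quad A+M=w^2/2,\quad S+T=w^3/3,\\
\nu=\ep/2,\qquad T-M^2/\ep=\ep^3/12 .
\end{gather*}
By \eqref{V0} and \eqref{V1b},
\begin{equation}\label{hinge}
12V_0=w^3(4+4\de^2-3w),\qquad 12V_1=\ep^2\{4w^3+\ep(9-\de-12w)\}.
\end{equation}
With $r=1-\ep/w\in(0,\de]$, we get $M/(A+M)=1-r^2$ and $V_1/V_0=\Psi(r)$. The case $w=1$, $r=\de$ is the uniform distribution.
\end{ex}

\subsection{Formulas in terms of the mean residual life}
Under (I), let $\mu:=\Ex[Y]$, $\sigma^2:=\Va[Y]$, and
\[
m(u):=\Ex[Y-Q(u)\mid Y>Q(u)]=\frac1{1-u}\int_u^1Q-Q(u).
\]
Thus $m(0)=\mu$ and $m(\de)=\nu$. The following lemma is also proved in Section~\ref{S6}.

\begin{lem}\label{Lmrl}
Under {\rm(I)}, we have $\int_u^1m^2=(1-u)\Va[Y\mid Y>Q(u)]$. In particular, $\sigma^2=\int_0^1m^2$. Moreover,
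\begin{align*}
V_0&=(1+\de^2)\sigma^2+\de^2\mu^2,\\
V_1&=\ep^2\sigma^2+2\de\int_\de^1m^2+\ep^2(\mu-\nu)^2-2\ep^2\nu\int_0^\de\frac{m(u)}{1-u}\,du+2\de\ep\nu^2 .
\end{align*}
\end{lem}

\begin{ex}\label{ELap}
The function $m$ is constant exactly when $Y$ is exponential, that is, when $Z$ is Laplace. In that case $V_0=(1+2\de^2)\nu^2$ and $V_1=\ep(1+3\de+2\ep\log\ep)\nu^2$. Hence $R_{\Va}=\rho_L$.
\end{ex}

\section{Inequalities for the variance of the loss}\label{S4}
\subsection{Symmetric unimodal errors}
Theorem~\ref{T1} depends on three lemmas, which are proved in Section~\ref{S51}. For strictly increasing $Q$, the inequality $D>0$ below is the theorem of \cite{YYH}.

\begin{lem}\label{Lcone}
For $Q\in\K$, we have $D>0$ and $0<A/M\le\de^2/(1-\de^2)$. Equality holds in the last inequality exactly when $Q$ is linear.
\end{lem}

\begin{lem}\label{Lmom}
Under {\rm(I)}, the following hold:
\begin{enumerate}
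\item $S\le 2AC/3$;
\item $\ep T\ge M^2+(M-\ep C)^2/3$;
\item $4A(M-\ep C)>\ep^2C^2$, unless $Z$ is uniform;
\item $3\sigma^2>\mu^2$, unless $Z$ is uniform.
\end{enumerate}
\end{lem}

\begin{lem}\label{LPsi}
For $0<r\le\de$, we have $\ep^2/(1+\de^2)<\Psi(r)<1$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemmas~\ref{Lform} and \ref{Lcone}, $R_{\Va}<1$ and $R_{\Ex}=1-r^2$ with $0<r\le\de$. Also $r=\de$ exactly when $Z$ is uniform, and then $R_{\Va}=\rho_U$. From now on fix $0<r<\de$, and put
\[
\lambda:=\frac{r^2}{1-r^2},\qquad \rho:=\Psi(r),\qquad w:=\frac{\ep}{1-r},\qquad x_*:=\frac r{1+r}.
\]
The condition $R_{\Ex}=1-r^2$ is the linear condition $A=\lambda M$.

\emph{The lower bound.} Let $Z$ satisfy (I) and $A=\lambda M$. Scale $Z$ so that $M=\ep/2$. Lemma~\ref{Lmom} then gives
\begin{equation}\label{three}
S\le\frac{\lambda\ep C}{3},\qquad T\ge\frac{\ep(1-C+C^2)}3,\qquad \lambda(1-2C)>C^2 .
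\end{equation}
The last inequality implies $C<1/2$ and $r^2(1-C)^2>C^2$. Hence $C<x_*$.

Let $v(x)$ and $d(x)$ be the right-hand sides of \eqref{V1} and \eqref{D} evaluated at
\begin{equation}\label{five}
(C,A,M,S,T)=\Bigl(x,\ \frac{\lambda\ep}2,\ \frac\ep2,\ \frac{\lambda\ep x}3,\ \frac{\ep(1-x+x^2)}3\Bigr),
\end{equation}
and let $h:=(1-\rho)v-\rho d$. The expression $V_1-\rho V_0=(1-\rho)V_1-\rho D$ is affine in $(S,T)$. By Lemma~\ref{LPsi}, the coefficient $\ep^2-\rho(1+\de^2)$ of $S$ is negative, and the coefficient $(1-\rho)(1+\de^2)$ of $T$ is positive. So \eqref{three} yields
\[
V_1-\rho V_0\ge h(C).
\]
Next we compute
\begin{align*}
v'(x)/\ep&=\tfrac13\{\ep^2\lambda-(1+\de^2)(1-2x)\}-2\{\de-(1+\de)x\},\\
d'(x)/\ep&=\tfrac23\de\lambda+2\{\de-(1+\de)x\}.
\end{align*}
For $0\le x\le x_*$, we have $x<\de/(1+\de)$ and $1-2x>\ep/(1+\de)>\ep^2\lambda$. Thus $v'<0<d'$, and $h$ is strictly decreasing on $[0,x_*]$.

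By Example~\ref{Ehinge}, the five numbers \eqref{five} at $x=x_*$ are those of the function $Q_w/((1+r)w)$, for which $V_1=\rho V_0$. Therefore $h(C)>h(x_*)=0$. This proves $R_{\Va}>\Psi(r)$.

\emph{Every value is attained.} The strictly increasing $Q\in\K$ with $A=\lambda M$ form a convex set $\K_r$. The ratio $V_1/V_0$ is continuous along segments, so its values on $\K_r$ form an interval. It remains to approach both $\rho$ and $1$.

The linear functional $A-\lambda M$ is positive at $Q_1$, zero at $Q_w$, and negative at $Q_{w'}$ for $\ep<w'<w$. So for each such $w'$ there is $\tau>0$ with $Q_{w'}+\tau Q_1\in\K_r$. As $w'\uparrow w$, we have $\tau\to0$ and $V_1/V_0\to\rho$.

For the other end, choose $\tau>0$ with $\de^2=\lambda(1-\de^2+\tau)$. For $0<p<\ep$, let
\[
Q(u)=u+\tau p^{-2}(u-1+p)_+ .
\]
Then $Q\in\K_r$. The numbers $C,A,M,S$ do not depend on $p$, and neither does $D$. On the other hand, $T\ge\tau^2/(3p)$. Hence $V_0\to\infty$ and $V_1/V_0=1-D/V_0\to1$ as $p\to0$.
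\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
By \eqref{hinge}, the derivative of $\log(V_1/V_0)$ with respect to $w$ at $w=1$ is
\[
\frac{12\de}{(1+\de)^2}-\frac{12\de^2}{1+4\de^2}.
\]
It is positive, because $\de(1+\de)^2<1+4\de^2$. So $\rho_*<\Psi(\de)<1=\Psi(0)$, and the minimum of $\Psi$ is attained in $(0,\de)$. Theorem~\ref{T1} now gives the range. Lemma~\ref{LPsi} gives $\rho_*>\ep^2/(1+\de^2)=2k_1^2/(k_1^2+k_2^2)$.

For fixed $w\in(0,1)$, formula \eqref{hinge} shows that $(1+\de^2)V_1/(\ep^2V_0)\to8/(8-3w)$ as $\de\to1$. Since $w$ can be arbitrarily small, the last assertion follows.
\end{proof}

\subsection{Log-concave and log-convex errors}
\begin{proof}[Proof of Theorem~\ref{T3}]
Put $\rho:=\rho_L$. Then $\rho<1$ by Lemma~\ref{Lcone}. Since $\ep\log\ep\ge-\de$, we also have $\rho\ge\ep(1+\de)/(1+2\de^2)\ge\ep^2$.

Write $V_1-\rho V_0$ using Lemma~\ref{Lmrl}, and subtract the same expression for the constant function $m\equiv\nu$, which is zero by Example~\ref{ELap}. This gives
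\begin{equation}\label{diff}
\begin{split}
V_1-\rho V_0={}&(1-\rho)(1+\de^2)\int_\de^1(m^2-\nu^2)-\{\rho(1+\de^2)-\ep^2\}\int_0^\de(m^2-\nu^2)\\
&-2\ep^2\nu\int_0^\de\frac{m(u)-\nu}{1-u}\,du+\ep^2(\mu-\nu)^2-\rho\de^2(\mu^2-\nu^2).
\end{split}
\end{equation}

Suppose that $g$ is log-convex. For $y<y'$, the likelihood ratio $g(y'+z)/g(y+z)$ is non-decreasing in $z>0$. Hence $m$ is non-decreasing. All five terms of \eqref{diff} are then non-negative, and they all vanish only if $m$ is constant.

Suppose that $g$ is log-concave. In the same way, $m$ is non-increasing. Scale $Z$ so that $\mu=1$, and put $p:=1-\nu\ge0$. For $0\le u,v<1$, comparing slopes of the convex function $Q$ gives
\[
Q(u+(1-u)v)-Q(u)\ge(1-u)Q(v).
\]
Integrating in $v$, we get $m(u)\ge1-u$. Therefore $p\le\de$, and $m(u)-\nu\ge(p-u)_+$ on $[0,\de]$. It follows that
\[
\int_0^\de(m^2-\nu^2)\ge\nu p^2,\qquad \int_0^\de\frac{m(u)-\nu}{1-u}\,du\ge\frac{p^2}2 .
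\]
The first term of \eqref{diff} is non-positive. Using $\ep^2\le\rho$, we obtain
\[
V_1-\rho V_0\le-\rho(1+\de^2)(1-p)p^2+\ep^2p^2-\rho\de^2p(2-p)\le\rho p\{p^2-\de^2(2-p)\}\le0 .
\]
Equality forces both $p$ and the first term of \eqref{diff} to vanish, so that $m$ is constant.
\end{proof}

\subsection{Generalized Gaussian errors}
Define
\[
H(u):=3\int_u^1m^2-(1-u)m(u)^2 .
\]
By Lemma~\ref{Lmrl}, Lemma~\ref{L5} takes the following form. We prove it in Section~\ref{S52}.

\begin{lem}[Section~\ref{S1}, Lemma~\ref{L5}]\label{LH}
For the density \eqref{GG} with $0<a<1$, the function $H(u)/(1-u)^2$ is non-decreasing on $[0,1)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{T4}]
Take $b=1$. Theorem~\ref{T3} shows that $R_{\Va}<\rho_L$ for $a<1$, that $R_{\Va}=\rho_L$ for $a=1$, and that $R_{\Va}>\rho_L$ for $a>1$.

Let $a<1$. We show that $R_{\Va}>\rho_U$. Put $n(u):=m(u)/(1-u)$ and $\beta:=\nu/\ep$. From $2\mu\beta\le\mu^2+\beta^2$ and $2n\beta\le n^2+\beta^2$, we have
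\[
(\mu-\nu)^2\ge\de\mu^2-\de\ep\beta^2,\qquad 2\nu\int_0^\de n\le\ep\int_0^\de n^2+\de\ep\beta^2 .
\]
When these are inserted in Lemma~\ref{Lmrl}, the terms in $\beta^2$ cancel, leaving
\begin{equation}\label{lin}
V_1\ge\ep^2\sigma^2+\de\ep^2\mu^2+2\de\int_\de^1m^2-\ep^3\int_0^\de n^2 .
\end{equation}
Let $k(u):=(u-\de/3)/(1-u)^3$, so that $k'(u)=(\ep+2u)/(1-u)^4>0$. The derivative of $3k(u)\int_u^1m^2$ is $k'H+n^2$. Integrating over $[0,\de]$ and multiplying by $\ep^3$, we find
\begin{equation}\label{parts}
2\de\int_\de^1m^2-\ep^3\int_0^\de n^2=\ep^3\int_0^\de k'H-\de\ep^3\sigma^2 .
\end{equation}
By Lemma~\ref{Lmom}(4), $H(0)=3\sigma^2-\mu^2>0$. Lemma~\ref{LH} gives
\begin{equation}\label{cheb}
\int_0^\de k'H\ge H(0)\int_0^\de\frac{\ep+2u}{(1-u)^2}\,du\ge\frac\de\ep\,(3\sigma^2-\mu^2).
\end{equation}
The second step is Chebyshev's integral inequality: both $\ep+2u$ and $(1-u)^{-2}$ increase, and the first has average $1$ on $[0,\de]$. Combining \eqref{lin}--\eqref{cheb}, we obtain
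\[
V_1\ge\ep^2(1+3\de-\de\ep)\sigma^2=(1-\de^2)^2\sigma^2 .
\]
Also $V_0=(1+\de^2)\sigma^2+\de^2\mu^2<(1+4\de^2)\sigma^2$. Hence $R_{\Va}>\rho_U$.

It remains to show that the intervals are filled. The density $g(y)=\exp(-y^{1/a})/\Gamma(1+a)$ is continuous in $a$, and tends almost everywhere to the uniform density on $(0,1)$ as $a\to0$. By dominated convergence, $C,A,M,S,T$ are continuous in $a$ and tend to their uniform values. So $R_{\Va}$ is continuous and tends to $\rho_U$ as $a\to0$. Finally, $S\le CA$ and $\ep C\le\mu$ give $D\le4\de C\mu\le4\de\mu^2/\ep$. Since $V_0\ge\de^2\Ex[Y^2]$,
\[
0<1-R_{\Va}\le\frac{4\mu^2}{\de\ep\Ex[Y^2]}=\frac4{\de\ep}\cdot\frac{\Gamma(2a)^2}{\Gamma(a)\Gamma(3a)}.
\]
By Stirling's formula, this tends to $0$ as $a\to\infty$.
\end{proof}

\subsection{Arbitrary corrections}
\begin{proof}[Proof of Theorem~\ref{T6}]
We have
\[
\Va[L(Z+c)]=\Va[\,|Z+c|\,]+\de^2\Va[Z]-\de\Ex\bigl[Y(|Y+c|-|Y-c|)\bigr].
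\]
The first two terms are even in $c$. The last expectation is odd in $c$ and non-negative for $c\ge0$. So it suffices to treat $c\ge0$.

Define $\theta$ by $1/\theta=1/k_1+2/k_2$. Then $\kappa=(k_1^2+\theta^2)/(k_1^2+k_2^2)$. Let $t:=\Ex[L(Z+c)]$ and $\varphi(y):=L(c-y)-t$. By Jensen's inequality, $t\ge L(c)$. Thus $\varphi$ is non-positive with slope $-k_1$ on $[0,c]$, and it has slope $k_2$ on $[c,\infty)$. For $s>0$, the set $\{y\ge0:|\varphi(y)|\le s\}$ therefore has measure at most $s/k_1+2s/k_2=s/\theta$. Since $g$ is non-increasing,
\[
\Pb(|\varphi(Y)|\le s)\le\Pb(\theta Y\le s).
\]
It follows that $\Ex[\varphi(Y)^2]\ge\theta^2\Ex[Y^2]$. Conditioning on the sign of $Z$, we get
\[
\Va[L(Z+c)]=\tfrac12\Ex[(k_1Y+k_1c-t)^2]+\tfrac12\Ex[\varphi(Y)^2]\ge\tfrac12(k_1^2+\theta^2)\Ex[Y^2]-\tfrac12k_1^2\mu^2 .
\]
Since $\Va[L(Z)]=\frac12(k_1^2+k_2^2)\Ex[Y^2]-\frac14(k_1+k_2)^2\mu^2$, this yields
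\[
\Va[L(Z+c)]-\kappa\Va[L(Z)]\ge\frac{\theta^2(k_1+k_2)^2-k_1^2(k_2-k_1)^2}{4(k_1^2+k_2^2)}\,\mu^2 .
\]
The right-hand side is positive, because $\theta(k_1+k_2)-k_1(k_2-k_1)=2k_1^3/(2k_1+k_2)$. The second inequality of the theorem follows from $R_{\Va}<1$.

For sharpness, let $Z$ be uniform on $[-1/\theta,1/\theta]$ with probability $p$, and uniform on $[-p,p]$ otherwise. Take $c=1/k_1$. As $y$ runs over $[0,1/\theta]$, the function $|L(c-y)-1|$ moves linearly from $0$ to $1$, back to $0$, and again to $1$. Its mean square is thus $1/3$. As $p\to0$,
\begin{align*}
\Va[L(Z+c)]&\le\Ex[(L(Z+c)-1)^2]=\frac{k_1^2+\theta^2}{6\theta^2}\,p+O(p^2),\\
\Va[L(Z)]&=\frac{k_1^2+k_2^2}{6\theta^2}\,p+O(p^2).
\end{align*}
So the ratio of these variances tends to $\kappa$. For $p<\ep$ we have $C\le p$, and hence $|L(Z+C)-L(Z)|\le k_2p$. The standard deviation of $L(Z)$ has order $\sqrt p$, so $R_{\Va}\to1$. Therefore $\kappa$ is best possible in the second inequality as well.
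\end{proof}

\section{Inequalities for monotone densities and the incomplete gamma function}\label{S5}
\subsection{Inequalities for monotone densities}\label{S51}
\begin{proof}[Proof of Lemma~\ref{Lcone}]
By convexity, $Q(u)\le Cu/\de$ on $[0,\de]$ and $Q(u)\ge Cu/\de$ on $[\de,1)$. Hence
\[
0<2A\le\de C,\qquad (1-\de^2)C\le2\de M,
\]
with equality in both exactly when $Q$ is linear. This proves the assertion on $A/M$. Inserting these bounds and $A^2\le\de S$ in \eqref{D}, we get $D\ge\de S+\de CM>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lmom}]
(1) Since $\int_0^Cy(2C-3y)\,dy=0$ and $g$ is non-increasing,
\[
2AC-3S=\int_0^Cy(2C-3y)\{g(y)-g(2C/3)\}\,dy\ge0 .
\]

(2) and (4). By Khinchine's theorem \cite{DJ}, a variable $X\ge0$ with a non-increasing density has the law of $UW$, where $U$ is uniform on $(0,1)$ and $W\ge0$ is independent of $U$. Then $3\Va[X]-\Ex[X]^2=\Va[W]\ge0$, with equality only if $X$ is uniform. Taking $X=Y$ gives (4). Taking $X$ to be $Y-C$ conditioned on $Y>C$ gives (2).

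(3) Let $\gamma:=g(C)>0$. Since $g\ge\gamma$ on $(0,C)$, we have $A\ge\gamma C^2/2$. Since $g\le\gamma$ on $(C,\infty)$, we have
\[
M-\ep C=\int_0^\infty\Pb(Y>C+z)\,dz\ge\int_0^\infty(\ep-\gamma z)_+\,dz=\frac{\ep^2}{2\gamma}.
\]
Multiply the two bounds. Both are equalities only if $g=\gamma$ almost everywhere on its support.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LPsi}]
The upper bound is Lemma~\ref{Lcone} applied to $Q_w$ with $w=\ep/(1-r)$. For the lower bound, put $\eta:=\ep(1+\de^2)$. Then $\eta=1-\de(1-\de+\de^2)\le1-3\de/4$, so $\eta^{1/3}\le1-\de/4$. The inequality of arithmetic and geometric means gives $w^4+3\eta^{4/3}\ge4\eta w$. By \eqref{hinge},
\[
\frac{12}{\ep^2}\{(1+\de^2)V_1-\ep^2V_0\}=3w^4+\eta(9-\de-12w)\ge\eta(9-\de-9\eta^{1/3})\ge\frac{5\de\eta}4>0 .\qedhere
\]
\end{proof}

\subsection{Inequalities for the incomplete gamma function}\label{S52}
Let $\Gamma(a,x):=\int_x^\infty z^{a-1}e^{-z}\,dz$. One more lemma is needed for Lemma~\ref{LH}.

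\begin{lem}\label{Lom}
Let $0<a<1$ and $\omega(x):=x^{1-a}e^x\,\Gamma(a,x)$ for $x>0$. Then $\omega$ is positive and increasing, $\omega(x)\to1$ as $x\to\infty$, and
\[
\frac{d\omega}{dx}\ge\frac54-2\omega .
\]
\end{lem}

\begin{proof}
The first assertions follow from $\omega(x)=\int_0^\infty(1+z/x)^{a-1}e^{-z}\,dz$. Put $\xi:=x/(1-a)$. Bernoulli's inequality gives $(1+z/x)^{1-a}\le1+z/\xi$, so $\omega(x)\ge\xi e^\xi\,\Gamma(0,\xi)$. Moreover,
\[
\frac{d}{d\xi}\left\{\Gamma(0,\xi)-\frac{9e^{-\xi}}{4(3\xi+1)}\right\}=-\frac{e^{-\xi}(3\xi-2)^2}{4\xi(3\xi+1)^2}\le0 .
\]
The function in braces vanishes at infinity, so it is non-negative. Hence $(3+1/\xi)\omega\ge9/4$. Since $d\omega/dx=(1+1/\xi)\omega-1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LH}]
Take $b=1$ and $0<u<1$. Write $s:=1-u$. A prime denotes $d/du$, and a dot denotes $s\,d/du$. With $x:=Q(u)^{1/a}$, we have $s=\Gamma(a,x)/\Gamma(a)$ and $Q'=\Gamma(1+a)e^x$. Therefore
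\[
\dot x=sQ''/Q'=\omega(x).
\]
Regard $\omega$ as a function of $u$. By Lemma~\ref{Lom}, it increases to $1$, and
\begin{equation}\label{omdot}
\dot\omega/\omega\ge\tfrac54-2\omega .
\end{equation}
Put $B:=sQ'$ and $t:=m/B$. Then
\[
\dot m=m-B,\qquad \dot B=(\omega-1)B,\qquad \dot t=(2-\omega)t-1 .
\]
Since $\omega$ increases, $Q'(v)\ge Q'(u)\{s/(1-v)\}^{\omega(u)}$ for $v\ge u$. Inserting this in $m(u)=s^{-1}\int_u^1(1-v)Q'(v)\,dv$, we get
\begin{equation}\label{tlow}
t\ge\frac1{2-\omega}>\frac12,\qquad\text{and hence}\qquad\dot t\ge0 .
\end{equation}

Let $\chi(t):=6t-5+1/t=(2t-1)(3t-1)/t$, which is increasing for $t\ge1/2$. Define
\[
F_1:=3\int_u^1m^2-3sm^2+smB,\qquad F_2:=\chi(t)-\omega .
\]
Differentiation gives
\begin{equation}\label{chain}
(H/s^2)'=2F_1/s^3,\qquad F_1'=-6m^2+(5+\omega)mB-B^2=-mBF_2 .
\end{equation}

We claim that $F_2>0$ on $(0,1)$. By \eqref{tlow}, $\liminf_{u\to1}F_2\ge\chi(1)-1=1$. If the claim fails, then $F_2$ has a largest zero, and $\dot F_2\ge0$ there. At that point $\omega=\chi(t)$, so $\dot t=(2t-1)(2-3t)$. By \eqref{tlow}, $1/2<t\le2/3$. Since $1-2\omega=(4t-1)(2-3t)/t$, we have
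\[
\frac1\omega\,\frac{d\chi}{dt}\,\dot t=\frac{(6t^2-1)(2-3t)}{t(3t-1)}=1-2\omega+\frac{(2t-1)(2-3t)^2}{t(3t-1)} .
\]
The last fraction is at most $1/12$, because $(2t-1)(2-3t)\le1/24$, $0\le2-3t\le1/2$ and $t(3t-1)\ge1/4$. Together with \eqref{omdot}, this gives $\dot F_2/\omega\le1/12-1/4<0$. This contradiction proves the claim.

By \eqref{chain}, $F_1$ is decreasing. Also $F_1\ge-3sm^2\ge-3\int_u^1Q^2$, and the last quantity tends to $0$ as $u\to1$. So $F_1\ge0$. By \eqref{chain} again, and by continuity at $u=0$, $H/s^2$ is non-decreasing on $[0,1)$.
\end{proof}

\section{Calculation of the expected value and the variance of the loss}\label{S6}
\subsection{Proof of Lemma~\ref{Lform}}
Given $Y=y$, the error is $y$ or $-y$ with equal probability. So $L(Z)$ has conditional mean $y$ and conditional second moment $(1+\de^2)y^2$. This gives the formulas for $L(Z)$. For $L(Z+C)$, the conditional moments are as follows.
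\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & Mean & Second moment\\ \hline
$y\le C$ & $\ep C$ & $\ep^2(y^2+C^2)$\\ \hline
$y>C$ & $y-\de C$ & $(1+\de^2)(y^2+C^2)-4\de Cy$\\ \hline
\end{tabular}
\end{center}
The two cases have probabilities $\de$ and $\ep$. Hence $\Ex[L(Z+C)]=M$ and
\[
\Ex[L(Z+C)^2]=\ep^2S+(1+\de^2)T+\{\de\ep^2+(1+\de^2)\ep\}C^2-4\de CM .
\]
The coefficient in braces equals $1-\de^2$. Subtracting $M^2$ gives \eqref{V1}. \qed

\subsection{Proof of Lemma~\ref{Lmrl}}
Let $q(u):=(1-u)^{-1}\int_u^1Q=Q(u)+m(u)$. Then $q'(u)=m(u)/(1-u)$. The function
\[
(1-u)\Va[Y\mid Y>Q(u)]=\int_u^1Q^2-(1-u)q(u)^2
\]
has derivative $-Q^2+q^2-2qm=-m^2$. It lies between $0$ and $\int_u^1Q^2$, so it tends to $0$ as $u\to1$. It therefore equals $\int_u^1m^2$. We now have
\[
S+T=\sigma^2+\mu^2,\qquad T-\frac{M^2}\ep=\int_\de^1m^2,\qquad C=q(\de)-\nu=\mu-\nu+\int_0^\de\frac{m(u)}{1-u}\,du .
\]
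Substituting these and $A+M=\mu$ in \eqref{V0} and \eqref{V1b} gives the two formulas. \qed

\end{document}
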